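# The Erdős Problem for the Fermat-Weber Function: The Sharp Constant in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a point in a $d$-dimensional simplex, Erdős asked how small the ratio can be between the sum of its distances to the vertices (the Fermat-Weber function) and the sum of its distances to the facets. In the plane the answer is $2$. We determine the answer for every $d\ge3$. It is $\big((m-1)^{2/3}+((d+1)/m-1)^{2/3}\big)^{3/2}$, where $m$ is the integer nearest to $\sqrt{d+1}$, whether distances are measured to the facets themselves or to their hyperplanes. The inequality extends to any $N\ge4$ points in a Hilbert space and any point of their convex hull, and in this setting we find all cases of equality. It also holds at barycenters in Hadamard manifolds. For $t$-th powers of the distances with $t\ge2/3$, we find the sharp constant in all dimensions that are sufficiently large in terms of $t$, and we show that the same formula fails in high dimensions when $t<2/3$.

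**Key words:** Erdős-Mordell inequality, Fermat-Weber problem, duality, simplex, nonconvex optimization.

**Mathematics Subject Classification (2020):** 51M16, 52A40, 90B85, 90C26.

## 1 Introduction

In 1935 Erdős [1] proposed to show that the distances from a point in a triangle to the vertices add up to at least twice its distances to the sides. Mordell and Barrow [2] gave proofs two years later. The first sum is the objective function of the Fermat-Weber location problem. In their survey of Weiszfeld's method, Beck and Sabach [3, Section 10] recall the $d$-dimensional version of this ratio, due to Erdős [4], as a nonconvex relative of that problem. We study its optimal value over all simplices:

> *Given a point in a simplex in $\mathbb R^d$, how small can the sum of its distances to the vertices be, relative to the sum of its distances to the facets?*

The center of the regular simplex gives the ratio $d$, but this is not the answer even for $d=3$. D. K. Kazarinoff asserted that the constant for tetrahedra is $2\sqrt2$, with distances measured to the planes of the faces. N. D. Kazarinoff [5] published a proof for tetrahedra that contain their circumcenter. We know of no published proof for all tetrahedra, and of no published determination of the constant for any $d\ge4$. In the plane, powers of the distances were treated by Florian [6], and the connection with nonpositive curvature by Pambuccian [7].

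This paper makes three contributions. First, we solve the problem in every dimension $d\ge3$. We do so in the formulation of [3], where distances are measured to the facets as sets. This is stronger than the classical formulation with hyperplanes, and the constant turns out to be the same. Second, we extend the inequality to arbitrary anchors, identify all extremal configurations, and deduce a version for Hadamard manifolds. Third, we determine for which exponents these configurations remain extremal in high dimensions.

Our starting point is classical. As in the duality theory of the Fermat-Weber problem [8], each distance to an anchor is bounded below by an inner product. As in the usual planar proofs (see [9]), the test vectors are combinations of the normals to the facets. The new step is to form these combinations with a reflection of $\mathbb R^{d+1}$ that depends on the distances to the facets. This reduces the problem to an inequality in two real variables.

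The results are stated in Section 2, together with the extremal examples. Section 3 proves the reflection inequality, Section 4 contains the reduction, and Section 5 develops the scalar estimates. They are applied to $d\ge8$ in Section 6 and to $3\le d\le7$ in Section 7. Equality and curved spaces are treated in Section 8, and powers in Section 9. Appendix A lists the notation. Every decimal bound below comes from evaluating an explicit expression at finitely many stated points.

## 2 Problem Formulation and Main Results

Let $\mathbf a_1,\dots,\mathbf a_N$ be anchors in a real Hilbert space, not necessarily distinct, and let $\mathbf x$ belong to their convex hull. Put

$$R_i=\|\mathbf x-\mathbf a_i\|,\qquad r_i=\operatorname{dist}\big(\mathbf x,\operatorname{conv}\{\mathbf a_j:j\ne i\}\big).$$

For a simplex in $\mathbb R^d$ we have $N=d+1$, and $r_i$ is the distance to the $i$-th facet. Let $m_*$ be the integer nearest to $\sqrt N$, and define

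$$C(m)=(m-1)^{2/3}+(N/m-1)^{2/3},\qquad c_N=C(m_*)^{3/2}.$$

For an integer $m$, we call the configuration an *$m$-cone* if the following conditions hold:

- $m$ of the anchors form a regular simplex with center $\mathbf x$ and circumradius $\rho>0$;
- the other anchors coincide at a point $\mathbf a$, and $\mathbf a-\mathbf x$ is orthogonal to that simplex;
- $\|\mathbf a-\mathbf x\|=\rho\,(m-1)^{-2/3}(N/m-1)^{-1/3}$.

**Theorem 2.1** (The sharp inequality)**.** Let $N\ge4$. Then

$$\sum_{i=1}^N R_i\ \ge\ c_N\sum_{i=1}^N r_i. \tag{1}$$

Unless all anchors equal $\mathbf x$, equality holds if and only if the configuration is an $m$-cone for an integer $m\in\{m_*,N/m_*\}$.

**Corollary 2.1** (Solution of the Erdős problem)**.** Let $d\ge3$. The infimum of $\sum R_i/\sum r_i$ over all simplices in $\mathbb R^d$ and all points in them is $c_{d+1}$, and it is not attained. The same is true if $r_i$ is replaced by the distance to the hyperplane of the $i$-th facet.

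For $d=3,\dots,8$ the constants are $2\sqrt2$, $3.511\ldots$, $4.161\ldots$, $4.682\ldots$, $5.178\ldots$ and $4\sqrt2$. In general $c_N=2\sqrt2(\sqrt N-1)+O(N^{-1/2})$, with no error term when $N$ is a square.

For $t>0$, put $\alpha=2t/(t+2)$ and

$$C_t(m)=(m-1)^{\alpha}+(N/m-1)^{1-\alpha/2},\qquad c_{N,t}=\min_{m\in\{1,\dots,N\}}C_t(m)^{1+t/2}.$$

**Theorem 2.2** (Powers of the distances)**.** Fix $t>0$, and let $N$ be sufficiently large in terms of $t$.

(a) If $t\ge2/3$, then $\sum R_i^t\ge c_{N,t}\sum r_i^t$, and the constant is best possible even for simplices.

(b) If $t<2/3$, then this inequality fails for some point in some simplex in $\mathbb R^{N-1}$.

From now on $\mathbf x=\mathbf 0$. The upper bounds all come from one example.

**Example 2.1** (Nearly extremal simplices)**.** Let $m,k\ge2$ be integers with $m+k=N$. Let $\mathbf g_i\in\mathbb R^{m-1}$ and $\mathbf g_j'\in\mathbb R^{k-1}$ be the vertices of regular simplices inscribed in the unit spheres. Choose $\rho,h>0$ with $h^{-2}+(m-1)^2\rho^{-2}=1$. For $\delta>0$, the points

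$$(\rho\mathbf g_i,-\delta^2,\mathbf 0),\quad i\le m,\qquad\qquad(\mathbf 0,h,\delta\mathbf g'_j),\quad j\le k,$$

span a simplex in $\mathbb R^{N-1}$ that contains the origin. In coordinates $(\boldsymbol\xi,\xi_0,\boldsymbol\xi')$, the hyperplanes of the opposite facets are

$$\frac{\xi_0}{h}-\frac{m-1}{\rho}\Big(1+\frac{\delta^2}{h}\Big)\langle\mathbf g_i,\boldsymbol\xi\rangle=1,\qquad-\frac{\xi_0}{\delta^2}-\frac{k-1}{\delta}\Big(1+\frac h{\delta^2}\Big)\langle\mathbf g'_j,\boldsymbol\xi'\rangle=1.$$

As $\delta\to0$, their distances from the origin are $1+O(\delta^2)$ and $(1+o(1))\delta^3/((k-1)h)$, respectively. Moreover, $\sum R_i^t=m\rho^t+kh^t+O(\delta^2)$.

By Hölder's inequality, the least value of $\rho^t+(k/m)h^t$ is $C_t(m)^{1+t/2}$. For $t=1$, the minimizing $\rho,h$ and $\delta=0$ give an $m$-cone with $\sum R_i=mC(m)^{3/2}$ and $\sum r_i\ge m$.

The distance to a facet is at least the distance to its hyperplane, and an $m$-cone has coinciding anchors. Hence Corollary 2.1 follows from Theorem 2.1 and this example.

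## 3 The Reflection Inequality

Write $\mathbf 0=\sum p_j\mathbf a_j$ with $p_j\ge0$ and $\sum p_j=1$. If $r_i>0$, then $p_i>0$. In that case let $\mathbf n_i$ be the unit vector pointing to the nearest point of $\operatorname{conv}\{\mathbf a_j:j\neq i\}$. The projection theorem and the relation $\sum p_j\mathbf a_j=\mathbf 0$ give

$$\langle\mathbf n_i,\mathbf a_j\rangle\ge r_i\quad(j\ne i),\qquad\langle\mathbf n_i,\mathbf a_i\rangle\le-r_i\frac{1-p_i}{p_i}. \tag{2}$$

If $r_i=0$, we put $\mathbf n_i=\mathbf 0$ and read quotients such as $r_i/p_i$ as $0$.

**Lemma 3.1** (Reflection inequality)**.** Let $t>0$ and $y_j=r_j^{1+t/2}$. Let $s_1,\dots,s_N\in[0,1]$ satisfy $\sum s_j^2=2$, and put

$$\ell_j=\frac{(1-s_j^2)y_j}{p_j}-y_j+s_j\sum_{i=1}^Ns_iy_i.$$

Then $\ell_j\ge0$ and

$$\sum_j\ell_j^\alpha\le\Big(\sum_jr_j^t\Big)^{\alpha/2}\Big(\sum_jR_j^t\Big)^{1-\alpha/2}.$$

*Proof.* Let $\mathbf w_i=r_i^{t/2}\mathbf n_i$ and $\mathbf v_j=s_j\sum_is_i\mathbf w_i-\mathbf w_j$. The matrix $\mathbf s\mathbf s^T-\mathbf I$ is orthogonal, so $\sum\|\mathbf v_j\|^2=\sum r_j^t$. By (2),

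$$\|\mathbf v_j\|R_j\ge\langle\mathbf v_j,\mathbf a_j\rangle\ge s_j\sum_{i\ne j}s_iy_i+(1-s_j^2)y_j\frac{1-p_j}{p_j}=\ell_j\ge0. \tag{3}$$

Raise (3) to the power $\alpha$, sum over $j$, and apply Hölder's inequality. □

## 4 Reduction to a Scalar Inequality

Until Section 9 we take $t=1$, so that $y_j=r_j^{3/2}$. We may assume that $r_1\ge\dots\ge r_N$ and $r_1>0$.

A *pair* $(m,n)$ consists of real numbers $m,n\ge2$ with $mn=N$. With a pair we associate

$$e=\frac1{m-1},\qquad\kappa=\frac1{n-1},\qquad\tau=(e/\kappa)^{2/3},$$

so that $C(m)=C(n)=(1+\tau)e^{-2/3}$. For $y\ge0$, let $S=S(y)$ be the positive root of

$$S^2=\kappa+(1-\kappa)yS,$$

and let $u=yS$. The function $S$ is convex and nondecreasing, with $S(0)=\sqrt\kappa$ and $S(1)=1$. The difference $y-S=\kappa(u-1)/S$ has the sign of $y-1$. For $u\le m$ and $0<P\le m$, define

$$b=\sqrt{1+e(1-S^2)},\qquad q=b\sqrt y,\qquad z=e(y-S),\qquad F=\frac{q^2}P-z.$$

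On this range $b^2\ge\kappa$ and $F\ge eS(m-u)/m\ge0$. Finally, put

$$D(y,P)=3F^{2/3}+2P+\big(2e+\tau(1+\kappa)\big)u-3(1+\tau)y^{2/3}-3\tau\kappa,$$

$$G=D(1,1)=2(1+e)-2\tau(1+\kappa).$$

We have $D(0,P)=2P$, and we also allow $P=0$ when $y=0$. Note that $G=2e^{2/3}(\zeta(m)-\zeta(n))$, where $\zeta(m)=(m-1)^{2/3}+(m-1)^{-1/3}$ is increasing for $m\ge2$. Thus $G$ has the sign of $m-n$.

There is a unique dilation of the configuration after which $\sum u(y_j)=m$. We then call the configuration *normalized* for $(m,n)$, and we write $P_j=mp_j$ and $D_j=D(y_j,P_j)$.

**Lemma 4.1** (Reduction)**.** If a normalized configuration satisfies $\sum D_j\ge mG+\eta\sum r_j$, then

$$\Big(\sum R_j\Big/\sum r_j\Big)^{2/3}\ge C(m)+\tfrac13\eta e^{-2/3}.$$

*Proof.* Take $s_j=S(y_j)/\sqrt m\le1$ in Lemma 3.1. Then $\sum s_j^2=(N\kappa+(1-\kappa)m)/m=2$ and $\sum s_jy_j=\sqrt m$. Hence $e\ell_j=F_j$, the value of $F$ at $(y_j,P_j)$. Since $\sum P_j=\sum u(y_j)=m$ and $N\kappa=m(1+\kappa)$,

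$$\sum D_j=mG+3\sum F_j^{2/3}-3(1+\tau)\sum r_j.$$

The claim now follows from Lemma 3.1. □

**Lemma 4.2** (Comparison of normalizations)**.** Let $(m,n)$ and $(m',n')$ be pairs with $m\le m'$. The corresponding normalized values satisfy $y_j\le y_j'$ for all $j$.

*Proof.* Let $L=\sqrt{\kappa'/\kappa}$. Since $m\le m'\le N/2$, we have $1\le L\le m'/m$. Moreover,

$$(LS)^2-(1-\kappa')yLS-\kappa'=LyS\big(L(1-\kappa)-(1-\kappa')\big)\ge0.$$

Hence the root $S'$ of the second pair satisfies $S'\le LS$, and therefore $\sum y_jS'(y_j)\le m'$. □

We call a pair *good with threshold* $\theta$ if

$$D>0\ \text{ for }0<y\le\theta,\qquad D>G\ \text{ for }y>\theta,\ (y,P)\ne(1,1). \tag{4}$$

Let $\mu\le\nu$ be the two numbers $m_*$ and $N/m_*$. Since $m_*(m_*-1)<N\le m_*(m_*+1)$, both are at least $2$, they differ by at most $1$, and no integer lies strictly between them.

**Lemma 4.3** (Counting)**.** If $(\mu,\nu)$ and $(\nu,\mu)$ are good with the same threshold, then (1) holds.

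*Proof.* For a good pair, $\sum D_j\ge kG$, where $k$ is the number of indices with $y_j>\theta$. Normalize for $(\mu,\nu)$, so that $G\le0$. If $k\le\mu$, then $kG\ge\mu G$ and Lemma 4.1 applies.

Otherwise $k\ge\nu$. By Lemma 4.2, this remains true after normalizing for $(\nu,\mu)$. Now $G\ge0$, so $kG\ge\nu G$ and Lemma 4.1 applies again. □

## 5 Estimates for the Scalar Function

We write $Y=\sqrt y$ and $r=y^{2/3}$. Small values of $y$ are treated first.

**Lemma 5.1** (Small $y$)**.** Suppose that $e(1+\kappa)\le5/3$, $\tau\le1.6$, $0<\theta\le1/8$ and $0\le\eta\le0.1$. Put $K(y)=1+\tau+\eta/3-\frac23e\sqrt\kappa\,y^{1/3}$ and

$$E_0=16\,b(\theta)^2\theta^{-1/3}-9K(\theta)^2\sqrt{\tau\kappa+0.28K(\theta)\theta^{2/3}}.$$

If $E_0>0$, then $D>\eta r$ for $0<y\le\theta$.

*Proof.* Let $F_0=e\sqrt\kappa=(\tau\kappa)^{3/2}$ and $\omega=e(\sqrt\kappa-S+y)$, so that $F=F_0+q^2/P-\omega$. The identity $S-\sqrt\kappa=(1-\kappa)yS/(S+\sqrt\kappa)$ gives $0\le\omega\le e(1+\kappa)y/2$. We also have $b\ge1$, $u\ge\sqrt\kappa\,y$ and $eF_0^{-1/3}=\tau\sqrt\kappa$.

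If $F\le F_0$, then $P\ge q^2/\omega\ge1.2$ and $3F^{2/3}-3\tau\kappa\ge-3\omega F_0^{-1/3}$. Therefore

$$D-\eta r\ge2.4-\tfrac12\tau\sqrt\kappa(1+\kappa)y-(3+3\tau+\eta)r\ge2.4-0.2-1.98>0.$$

If $F>F_0$, put $\Delta=(F+\omega)^{2/3}-\tau\kappa>0$. By concavity, $3F^{2/3}\ge3(F+\omega)^{2/3}-2\omega F_0^{-1/3}$, and hence

$$D-\eta r\ge3\Delta+2P-3Kr.$$

We may thus assume that $\Delta=vKr$ with $0<v<1$. Since

$$q^2/P=(\tau\kappa+\Delta)^{3/2}-(\tau\kappa)^{3/2}\le\tfrac32\Delta\sqrt{\tau\kappa+\Delta/2},$$

it suffices to have $4b^2y^{-1/3}>9K^2v(1-v)\sqrt{\tau\kappa+vKr/2}$. Now $v^2(1-v)^2\le1/16$ and $v^3(1-v)^2\le108/3125$. So it suffices that $E_0$ be positive with $y$ in place of $\theta$. This follows from $E_0>0$, because $b$ is nonincreasing, while $K^2y^{1/3}$ and $Kr$ increase on $(0,1/8]$. □

For larger $y$ we eliminate $P$ with the next lemma, whose proof is in Appendix B. Define the increasing function

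$$\varphi(F)=1+\frac{3F^{2/3}(F^{1/3}+2)}{2(2F^{1/3}+1)}.$$

**Lemma 5.2** (Elimination of $P$)**.** Let $F\ge0$, $-F<z<2$ and $Q=q-z$. Then

$$3F^{2/3}+\frac{2q^2}{F+z}\ge2z+4Q+1-\chi(1-Q)^2$$

for each of the following values of $\chi$:

(i) $\chi=1/(\varphi(F)-z/2)$, and hence also $\chi=2/(2-z)$;

(ii) $\chi=2/(5-z)$, if $Q\ge1$ and $z\le1$;

(iii) $\chi=3/5$, if $Q\ge0.3$ and $z\le0$;

(iv) $\chi=3/4$, if $Q\ge0.49$ and $z\le0.58$.

To apply it, we introduce

$$\gamma=\frac{(1-\kappa)S}{S+\kappa},\qquad\gamma_0=1-\frac2n,\qquad\varepsilon=S-1,\qquad\Omega=\frac{1+S}{1+b}.$$

Then $\varepsilon=\gamma(y-1)$, $1-b=e\varepsilon\Omega$, and $\gamma=\gamma_0$ at $y=1$. It follows that $Q-1=(Y-1)J$, where

$$J=1-e(Y+1)(1-\gamma+\gamma Y\Omega).$$

With $\sigma=y^{1/6}$, put

$$g(y)=\frac{\sigma^4+2\sigma^3}{(\sigma^2+\sigma+1)^2},\qquad B(y)=\tau-1+(1+\tau)g(y).$$

Since $g'(y)=(\sigma+1)\sigma^{-3}(\sigma^2+\sigma+1)^{-3}$, both functions are increasing and concave. We have $B(1)=(4\tau-2)/3$ and

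$$(Y-1)^2B=4Y-1-3r+\tau(2y+1-3r).$$

The definition of $D$ can be rewritten as

$$D-G=3F^{2/3}+2P+2e(u-1)-3r-2+\tau(2u-S^2+2-3r).$$

We substitute $P=q^2/(F+z)$ and use Lemma 5.2, together with the identities

$$2z+4Q+2e(u-1)=4Y+2e\varepsilon(y+1-2Y\Omega),\qquad2u-S^2=2y-1+\varepsilon(2y-2-\varepsilon).$$

This gives our basic estimate:

$$D-G\ge(Y-1)^2(B-\chi J^2)+M,\qquad M=\varepsilon\big[\tau(2y-2-\varepsilon)+2e(y+1-2Y\Omega)\big]. \tag{5}$$

If $\kappa=1$, then $M=0$. At $y=1$ we have directly $D-G=3P^{-2/3}+2P-5$, which is positive for $P\ne1$.

**Lemma 5.3** (Intermediate $y$)**.** Suppose that $n\le2m$ and $\Gamma_1:=\tau(1+2/n)-2e\ge0$. For $0.1\le y\le1$,

$$D-G\ge(1-Y)^2(B-0.6J^2)+(1-\sqrt\kappa)(1-y)^2\,\Gamma(Y),$$

where

$$\Gamma(Y)=\tau\Big(1+\frac2n\Big)-2e\Big[\frac{1-Y}{1+Y}+Y\gamma_0(1+e)\Big]\ge\Gamma_1,\qquad1-e(1+Y)\le J\le1-\frac{2e(1+Y)}n.$$

In particular, if $0.1\le\theta\le y\le1$, then $D-G\ge E_1(1-Y)^2$, with

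$$E_1=B(\theta)+(1-\sqrt\kappa)(1+\sqrt\theta)^2\Gamma_1-0.6\max\Big\{(1-2e)^2,\Big(1-\frac{2e(1+\sqrt\theta)}n\Big)^2\Big\}.$$

*Proof.* Here $z\le0$ and $b\ge1$, so $Q\ge Y>0.3$ and we may take $\chi=3/5$. Furthermore, $1-\sqrt\kappa\le\gamma\le\gamma_0$ and

$$0\le1-\Omega=\frac{|\varepsilon|(1+e\Omega)}{1+b}\le\frac{\gamma_0(1-y)(1+e)}2.$$

This gives the bounds on $J$. It also gives

$$M=\tau\gamma(2-\gamma)(1-y)^2-2e\gamma(1-y)\big[(1-Y)^2+2Y(1-\Omega)\big]\ge\gamma(1-y)^2\Gamma(Y).$$

Finally, $n\le2m$ means that $\gamma_0(1+e)\le1$, and therefore $\Gamma(Y)\ge\Gamma_1$. □

We denote by a bar the value of a quantity at the endpoint $u=m$. With $\varrho=\kappa/e$, these values are

$$\bar S^2=m-\varrho,\quad\bar y=\frac m{\bar S},\quad\bar b=\sqrt\kappa,\quad\bar z=\frac\kappa{\bar S}=\frac{\bar q^2}m,\quad\lambda:=-\bar J=\frac{1-\bar Q}{\bar Y-1}.$$

**Lemma 5.4** (Large $y$)**.** Suppose that $\kappa<1$ and

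$$\Gamma_2:=\frac{\tau(2\bar y-\bar S-1)-2e(\bar\Omega^2-1)}{\bar S-1}\ge0.$$

For $1\le y\le\bar y$,

$$D-G\ge(Y-1)^2\Big[\frac{4\tau-2}3+4\gamma_0^2\Gamma_2-\chi J^2\Big]. \tag{6}$$

Moreover, $-\lambda\le J\le1-2e$ and $0\le z\le\bar z$, and $Q\ge\bar Q$ whenever $J<0$.

*Proof.* Since $y-2Y\Omega\ge-\Omega^2$ and $\Omega-1=\varepsilon(1+e\Omega)/(1+b)$, we have

$$\frac M{\varepsilon^2}\ge\tau\Big(\frac2\gamma-1\Big)-\frac{2e(\Omega+1)(1+e\Omega)}{1+b}.$$

The right-hand side decreases in $y$ and equals $\Gamma_2$ at $\bar y$. As $\varepsilon^2\ge4\gamma_0^2(Y-1)^2$, (6) follows from (5). The remaining claims hold because $Y$, $\gamma$, $\Omega$ and $z=e\kappa(y-1/S)$ increase in $y$, so that $J$ decreases, and because $1-Q=-J(Y-1)$. □

## 6 At Least Nine Anchors

By Lemma 4.3, the next result proves (1) for $N\ge9$.

**Proposition 6.1.** If $N\ge9$, then $(\mu,\nu)$ and $(\nu,\mu)$ are good with threshold $1/8$.

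*Proof.* Let $(m,n)$ be either pair. We have $m,n\ge3$ and $0.763\le\tau\le1.311$. If $N\le15$, then $m,n\le4$. If $N\ge16$, then $m,n\ge4$ and $\tau\ge0.825$.

*Step 1: $y\le1/8$.* We use Lemma 5.1 with $\eta=0$. Since $\kappa\le1/2$, we have $S(1/8)^2<0.55$ and $b^2\ge1+0.45e$. Also $K\le1+\tau$ and $\tau\kappa=e/\sqrt\tau$. The expression $(1+\tau)^2(e/\sqrt\tau+0.07(1+\tau))^{1/2}$ increases in $\tau$ on our range, so

$$E_0\ge32(1+0.45e)-48.1\sqrt{0.874e+0.162}.$$

The ratio of the second term to the first increases on $0\le e\le1/2$, and at $e=1/2$ it is below $37.3/39.2$. Thus $E_0>0$.

*Step 2: $1/8\le y\le1$.* Write $\Gamma_1=\tau\big(1+2/n-2\sqrt\tau/(n-1)\big)$. For $\tau\le1$ this is at least $\tau(1-2/(n(n-1)))$, and for $\tau\ge1$ it is at least $1+2/n-2.29/(n-1)$. Hence $\Gamma_1\ge0.5$ in all cases, and $\Gamma_1\ge0.68$ if $N\ge16$. Using $g(1/8)>0.1964$, we obtain

$$E_1\ge0.183+0.422\cdot1.832\cdot0.68-0.6>0\qquad(N\ge16),$$

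$$E_1\ge0.109+0.292\cdot1.832\cdot0.5-0.6\cdot0.775^2>0\qquad(N\le15).$$

*Step 3: $\Gamma_2\ge0$.* The Cauchy-Schwarz inequality gives

$$e\bar\Omega^2=\frac{(\sqrt e+\sqrt{1+e-\kappa})^2}{(1+\sqrt\kappa)^2}\le1+\frac{e-\kappa}{\sqrt\kappa}.$$

Put $A=2e(\bar\Omega^2-1)$ and $A'=\tau(2\bar y-\bar S-1)=\varrho^{-2/3}\big((m+\varrho)/\sqrt{m-\varrho}-1\big)$. We must show that $A\le A'$.

If $m\ge n$, then $A\le2(1-e)$ and $A'\ge(1-e)^{2/3}\big((m+1)/\sqrt{m-1}-1\big)$. The last factor is at least $2$ when $m\ge5$. When $m\le5$ it is at least $2\sqrt2-1>2(3/4)^{1/3}\ge2(1-e)^{1/3}$. In both cases $A\le A'$.

If $m\le n$, then $\kappa\ge1/m$ gives $A\le2-2/(m+\sqrt m)$. Since $\varrho\le1$,

$$A'\ge\varrho^{-2/3}(\sqrt m-1)+\frac{1.5\varrho^{1/3}}{\sqrt m}\ge\sqrt m-1+\frac{1.5}{\sqrt m},$$

where we used that the middle expression decreases in $\varrho$. With $v=\sqrt m$, the claim reduces to $v^3-2v^2-1.5v+3.5\ge0$, which holds for $v\ge\sqrt3$.

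*Step 4: $y>1$.* By (6), it remains to show that $\chi J^2<(4\tau-2)/3$. If $J\ge0$, then $Q\ge1$ and we may take $\chi=1/2$. The claim then follows from $J\le1-2e$ and $\tau\ge1-e$.

Suppose that $J<0$, so that $J^2\le\lambda^2$. We have $\bar Q=\bar q-\bar q^2/m$, and this expression increases for $\bar q\le m/2$, a range that contains $\bar q$. From $\kappa\ge1/m$ and $\bar S\le\sqrt m$ we get $\bar Y\ge m^{1/4}$, $\bar q\ge m^{-1/4}$ and $\bar q\bar Y\ge1$. Consequently,

$$\lambda\le\frac1{\bar Y}+\frac1{m\bar Y^2(\bar Y-1)}. \tag{7}$$

If $m\ge8$, then $\lambda<0.66$, $2/(2-\bar z)<1.04$ and $\tau>0.9$, which suffices by Lemma 5.2(i).

If $m<8$, then $\bar Q\ge m^{-1/4}-m^{-3/2}>0.54$ and $\bar z\le1/2$, so we may take $\chi=3/4$. There are three cases.

- If $m>n$, then $m\ge10/3$, $\bar Y^4\ge m^2/(m-1)\ge100/21$ and $\bar q\bar Y\ge1+e$. Since $\bar Y\ge1+e$, we get $\bar Q\ge(1+e)/\bar Y-e(1+e)/\bar Y^2\ge1/\bar Y$. Thus $\lambda\le1/\bar Y<0.68$, and $\frac34\lambda^2<0.35<(4\tau-2)/3$.
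- If $4\le m\le n$, then $\bar Y^4\ge m^2/(m-1+1/m)\ge64/13$, and (7) gives $\lambda<0.91$. Thus $\frac34\lambda^2<2/3\le(4\tau-2)/3$.
- Otherwise $(m,n)=(\mu,\nu)$ and $9\le N\le15$. For $N=9,\dots,15$, evaluation gives $\lambda<0.71$, $0.83$, $0.93$, $1.02$, $0.89$, $0.78$ and $0.69$, respectively. Hence $\frac34\lambda^2<2/3$ unless $N=12$, and in that case $\frac34\lambda^2<0.79<1.08<(4\tau-2)/3$. □

## 7 Four to Eight Anchors

The table records the quantities of Section 5 for the pairs needed when $5\le N\le8$. We take $\eta=0.061$ for $(\sqrt6,\sqrt6)$ and $\eta=0$ otherwise. All these pairs satisfy the hypotheses of Lemmas 5.1 and 5.3. They also have $e\ge1/2$, so $J\le0$ for $y\ge1$.

We write $E_2$ for the bracket in (6) with $\lambda^2$ in place of $J^2$. Here $\chi=3/4$, except for the pair $(3,7/3)$, where $\chi=2/(2-\bar z)$. The entries for $\bar z$ and $\lambda$ are upper bounds. The entries for $E_0$, $E_1$, $\bar Q$, $\Gamma_2$ and $E_2$ are lower bounds.

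| $(m,n)$ | $\theta$ | $E_0$ | $E_1$ | $\bar Q$ | $\bar z$ | $\lambda$ | $\Gamma_2$ | $E_2$ |
|---|---|---|---|---|---|---|---|---|
| $(2,5/2)$ | $1/8$ | 3 | 0.28 | 0.497 | 0.578 | 1.591 | 5.82 | 0.11 |
| $(5/2,2)$ | $1/8$ | 11 | 0.04 | | | | | |
| $(2,3)$ | $1/10$ | 1.5 | 0.79 | 0.495 | 0.409 | 1.817 | 1.13 | −0.52 |
| $(\sqrt6,\sqrt6)$ | $1/10$ | 13 | 0.40 | 0.611 | 0.574 | 0.911 | 6.1 | 0.8 |
| $(3,2)$ | $1/8$ | 15 | | | | | | |
| $(7/3,3)$ | $1/8$ | 6 | 0.98 | 0.563 | 0.388 | 1.268 | 1.8 | 0.6 |
| $(3,7/3)$ | $1/8$ | 15 | 0.10 | 0.743 | 0.613 | 0.455 | 7.2 | 0.6 |
| $(8/3,3)$ | $1/8$ | 10 | 0.78 | 0.623 | 0.370 | 0.935 | 1.9 | 1.0 |
| $(3,8/3)$ | $1/8$ | 15 | 0.33 | 0.711 | 0.448 | 0.584 | 3.3 | 1.0 |

A pair with $E_0,E_1,E_2>0$ is good. The last four rows and Lemma 4.3 therefore prove (1) for $N=7$ and $N=8$.

### 7.1 Five Anchors

The pair $(2,5/2)$ is good. If $y_3\le1/8$ in its normalization, then $\sum D_j\ge2G$ and we are done.

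Otherwise, normalize for $(5/2,2)$, where $S\equiv1$ and $G>0.28$. Then $y_3>1/8$ by Lemma 4.2, so $y_1\le9/4$. The table gives (4) for $y\le1$. For $y\ge1$ we have $J=(1-2Y)/3$ and $z=2(y-1)/3$, so (5) gives

$$D-G\ge(Y-1)^2\Big(0.35-\frac{2J^2}{2-z}\Big).$$

This is nonnegative for $y\le3/2$, and at least $-0.11$ for $y\le9/4$. At most one $y_j$ exceeds $3/2$. Hence $\sum D_j\ge3G-0.11>\frac52G$, as required.

### 7.2 Six Anchors

Let $y_j^-\le y_j^0\le y_j^+$ be the normalized values for $(2,3)$, $(\sqrt6,\sqrt6)$ and $(3,2)$.

*Case 1: $y_3^-\le0.1$.* We use the pair $(2,3)$, for which $G<-0.76$. We have $D_j\ge0$ for $j\ge3$, so it suffices to prove that $D_1+D_2\ge2G$. This follows from the table if $y_1\le1$.

If $y_1>1$, then $D_1-G\ge-0.52(Y_1-1)^2>-0.05$. When $y_2\le0.1$, we have $D_2-G>0.76$. Otherwise $D_2-G\ge0.79(1-Y_2)^2$. Since $u$ is an increasing convex function of $Y$ and $u(y_1)+u(y_2)\le2$, we have $1-Y_2\ge Y_1-1$. In both situations $D_1+D_2>2G$.

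*Case 2: $y_3^+\ge0.3$.* We use the pair $(3,2)$, for which $S\equiv1$, $G>0.48$ and $J=(1-Y)/2$. Note that $y_1\le2.4$. The table, Lemma 5.3 and (5) give the following estimates.

- For $0<y\le1/8$ we have $D>0$.
- For $1/8\le y\le0.3$ we have $B>-0.05$ and $0.6J^2<0.07$, so $D>0$.
- For $0.3\le y\le1$ we have $B>0.036$ and $0.6J^2<0.031$.
- For $1\le y\le2.4$ we have $B>0.17$ and $2J^2/(2-z)<0.12$.

Thus $D_j\ge G$ for $j\le3$ and $D_j\ge0$ for $j\ge4$, so $\sum D_j\ge3G$.

*Case 3: $y_3^->0.1$ and $y_3^+<0.3$.* We use the good pair $(\sqrt6,\sqrt6)$, for which $\tau=1$ and $G=0$. Let $T=\sum y_j^0$. From $S\ge\sqrt\kappa+(1-\kappa)y/2$ we get

$$\sqrt6\ge\sqrt\kappa\,T+(1-\kappa)T^2/12,$$

so $T<2.75$. Since $y_j^+=3y_j^0/T$, it follows that $0.1<y_3^0<0.275$. By concavity, $r_1+r_2+r_3\le3(2.75/3)^{2/3}<2.84$.

On $0.1\le y\le0.275$, the function $(1-Y)^2B=2y+4Y-6r$ is decreasing and exceeds $0.110$. On the same interval $\Gamma(Y)>0.96$ and $|J|<0.26$. Lemma 5.3 therefore gives

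$$D>0.110+0.085-0.019=0.176>0.061\cdot2.84.$$

Hence $D_3>0.061(r_1+r_2+r_3)$. For $j\ge4$, this estimate or Lemma 5.1 gives $D_j\ge0.061r_j$. Also $D_1,D_2\ge0$. By Lemma 4.1,

$$\Big(\sum R_j\Big/\sum r_j\Big)^{2/3}\ge\Big(2+\frac{0.061}3\Big)(\sqrt6-1)^{2/3}>2.5875>C(2).$$

### 7.3 Four Anchors

We normalize for $(2,2)$. Then $S\equiv1$, $G=0$, $\sum y_j=2$, $z=y-1$ and $Q=1+Y-y$. Estimate (5) reads

$$D\ge(Y-1)^2\big(2g(y)-\chi y\big).$$

For $y\le1$, Lemma 5.2(ii) allows $\chi=2/5$. The function $\psi(y)=2g(y)-0.4y$ is concave, with

$$\psi(0)=0,\quad\psi(1/15)>0.299,\quad\psi(0.2)>0.36,\quad\psi(0.4)>0.36,\quad\psi(1)>0.26.$$

Hence $D>0$ for $0<y<1$, which settles the case $y_1\le1$.

*The case $y_1=1+w$ with $0<w\le0.8$.* It suffices to show that $D_1+D_2>0$. For $y=y_1$ we have $F\ge1-y/2$. The function $F\mapsto3F^{2/3}+2y/(F+w)$ is nonincreasing wherever $F+w\le YF^{1/6}$. By concavity, this condition holds on an interval. That interval contains $1-y/2$ and $2-y$, because $y^3/64\le1-y/2$ and $y^3(2-y)\ge1$.

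In bounding $D_1$ from below, we may therefore assume that $F\ge1-w$. Lemma 5.2(i) then allows $\chi=0.625$ for $w\le0.6$, and $\chi=0.83$ for $w\le0.8$.

Next, $1/15\le y_2\le1-w$, and so

$$(1-Y_2)^2\ge\Lambda(w)\,y_1(Y_1-1)^2,\qquad\Lambda(w)=\Big(\frac{1+(1+w)^{-1/2}}{1+(1-w)^{1/2}}\Big)^2.$$

The function $\Lambda$ is increasing, with $\Lambda(0)=1$ and $\Lambda(0.6)>1.2$. If $w\le0.6$, then

$$D_1+D_2\ge(Y_1-1)^2\big(\tfrac23-0.625y_1+0.26y_1\big)>0.$$

If $w>0.6$, then $2g(y_1)>0.73$ and $y_2<0.4$. For $y_2\ge0.2$ we obtain

$$D_1+D_2\ge(Y_1-1)^2(0.73-0.83y_1+0.432y_1)>0.$$

For $y_2<0.2$ we have $D_1>-0.090$ and $D_2\ge0.299(1-\sqrt{0.2})^2>0.091$.

*The case $y_1>1.8$.* Here we argue directly. Rescale so that $r_1=1$. By concavity, $v:=r_2+r_3+r_4\le3(1/27)^{2/3}=1/3$. By (2), for $j\ge2$,

$$R_j^2\ge1+d_j^2,\qquad d_j=\|\mathbf a_j-\mathbf n_1\|.$$

If $v\le0.06$, then $\sum R_j\ge3>2\sqrt2(1+v)$.

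Otherwise, let $H=\max_{j\ge2}r_j/p_j$, and relabel so that the maximum is attained at $j=2$. By (2), $\|\mathbf a_2-\mathbf a_j\|\ge H$, so $d_2+d_j\ge H$ for $j=3,4$. The inequalities $R_2\ge0.8+0.6d_2$ and $R_j\ge\sqrt{0.91}+0.3d_j$ give $R_2+R_3+R_4\ge2.7+0.6H$. Also $1-p_1\ge v/H$, so (2) gives $R_1\ge v/(H-v)$. Therefore

$$\sum R_j\ge2.7+0.6H+\frac v{H-v}\ge2.7+0.6v+2\sqrt{0.6v}.$$

The last expression is concave in $v$, and it exceeds $2\sqrt2(1+v)$ at $v=0.06$ and at $v=1/3$. This completes the proof of (1) for all $N\ge4$.

## 8 Equality and Nonpositive Curvature

*Proof of the equality statement in Theorem 2.1.* The $m$-cones in the statement give equality, by (1) and Example 2.1.

Conversely, suppose that equality holds and $r_1>0$. Then we are in a case of the preceding proof that uses a pair with $m\in\{\mu,\nu\}$, and $\sum D_j=mG$. In each such case, the strict inequalities established above force every $(y_j,P_j)$ to be $(0,0)$ or $(1,1)$. So $m$ is an integer, $r_j=1$ and $p_j=1/m$ for $j\le m$, and $r_j=0$ for $j>m$.

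Let $\bar{\mathbf n}$ be the mean of $\mathbf n_1,\dots,\mathbf n_m$. In Lemma 3.1 we have $\mathbf v_j=\bar{\mathbf n}-\mathbf n_j$ for $j\le m$, and $\mathbf v_j=\sqrt\kappa\,\bar{\mathbf n}$ for $j>m$. Equality in (3) and in Hölder's inequality shows that $\mathbf a_j$ is a positive multiple of $\mathbf v_j$. It also shows that $R_j$ and $\|\mathbf v_j\|^2$ are proportional to $F_j^{2/3}$, which equals $1$ for $j\le m$ and $\tau\kappa$ for $j>m$. Thus the last $N-m$ anchors coincide, and they lie at the required distance from the origin.

Equality in (3) also gives $\langle\mathbf n_i,\mathbf a_j\rangle=1-m\delta_{ij}$ for $i,j\le m$. Hence $\langle\bar{\mathbf n},\mathbf a_j\rangle=0$, and $\langle\mathbf a_i,\mathbf a_j\rangle$ is a fixed positive multiple of $m\delta_{ij}-1$. The configuration is therefore an $m$-cone. □

Because Theorem 2.1 uses distances to convex hulls, it transfers to curved spaces.

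**Corollary 8.1** (Hadamard manifolds)**.** Let $\mathbf a_1,\dots,\mathbf a_N$, with $N\ge4$, lie in a complete simply connected Riemannian manifold of nonpositive curvature. Suppose that $\sum p_j\log_{\mathbf x}\mathbf a_j=\mathbf 0$ for a probability vector $(p_j)$. Let $C_i$ be a closed convex set containing $\mathbf a_j$ for all $j\ne i$. Then

$$\sum_i\operatorname{dist}(\mathbf x,\mathbf a_i)\ge c_N\sum_i\operatorname{dist}(\mathbf x,C_i).$$

*Proof.* We use two standard facts; see [10, 11]. The map $\log_{\mathbf x}$ is nonexpansive and preserves distances from $\mathbf x$. The nearest point $\mathbf c$ of $C_i$ to $\mathbf x$ satisfies

$$\operatorname{dist}(\mathbf x,\mathbf a)^2\ge\operatorname{dist}(\mathbf x,\mathbf c)^2+\operatorname{dist}(\mathbf c,\mathbf a)^2\qquad(\mathbf a\in C_i).$$

Together they give $\langle\log_{\mathbf x}\mathbf c,\log_{\mathbf x}\mathbf a_j\rangle\ge\|\log_{\mathbf x}\mathbf c\|^2$ for $j\ne i$. So the quantity $r_i$ of the vectors $\log_{\mathbf x}\mathbf a_j$ is at least $\operatorname{dist}(\mathbf x,C_i)$. Now apply Theorem 2.1 in the tangent space. □

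## 9 Powers of the Distances

*Proof of Theorem 2.2.* For $m$ of order $N^{1/(1+t)}$ we have $C_t(m)=O(N^{\alpha/(1+t)})$. Hence, for large $N$, the minimum defining $c_{N,t}$ is attained with $2\le m\le N-2$. Example 2.1 gives the sharpness in (a). It also proves (b): when $3t<2$, the contribution of order $\delta^{3t}$ to $\sum r_i^t$ dominates the errors $O(\delta^2)$.

Now let $t\ge2/3$, that is, $\alpha\ge1/2$. Put $y_j=r_j^{1+t/2}$. We keep $e,\kappa,S,u,F$ and redefine

$$\tau=e^\alpha\kappa^{\alpha/2-1},\qquad D=F^\alpha+\alpha P+\alpha\Big(e+\frac{\tau(1+\kappa)}2\Big)u-(1+\tau)y^\alpha-\tau\kappa.$$

Then $G=D(1,1)=\alpha(1+e)-(1-\alpha/2)\tau(1+\kappa)$. The gradient of $D$ vanishes at $(1,1)$, since there $\partial u/\partial y=2/(1+\kappa)$ and $\partial F/\partial y=1-2e/(1+\kappa)$. Exactly as in Lemma 4.1, the inequality $\sum D_j\ge mG$ implies $\sum R_j^t\ge C_t(m)^{1+t/2}\sum r_j^t$.

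If $m\sim\xi N^{1/(1+t)}$, then $e,\kappa\to0$ and $\tau\to\xi^{-1-\alpha/2}$. So for large $N$ there are consecutive integers $m,m+1$ at which $G\le0$ and $G\ge0$, respectively. At both of them, $\tau\to t$ and $G\to0$ as $N\to\infty$. By the argument of Lemma 4.3, it suffices to show for these two pairs that $D\ge0$ when $y\le1/2$ and $D\ge G$ when $y>1/2$. Below, $c$ and $c'$ denote positive constants that depend only on $t$.

*Small $y$.* We show that $D\ge0$ for $0<y\le\delta$, where $\delta$ depends only on $t$. Suppose that $D<0$, and let $F_0,\omega$ be as in Lemma 5.1. Then $F_0^\alpha=\tau\kappa$ and

$$F_0^\alpha-F^\alpha\le2F_0^{\alpha-1}\omega\le2\tau\sqrt\kappa\,y.$$

Therefore $P\le c'y^\beta$, where $\beta=\min\{\alpha,1\}$, and so $F-F_0\ge y/P-ey\ge cy^{1-\beta}$. On the other hand, $D<0$ gives

$$F^\alpha-F_0^\alpha<(1+\tau)y^\alpha. \tag{8}$$

If $F\ge2F_0$, the left-hand side of (8) is at least $cy^{\alpha(1-\beta)}$, which is impossible when $\delta$ is small. If $F<2F_0$, then $F_0\to0$ forces $\alpha<1$. The left-hand side of (8) is then at least $cF_0^{\alpha-1}y^{1-\alpha}\ge cF_0^{\alpha-1}y^\alpha$, because $\alpha\ge1/2$. This is impossible when $N$ is large.

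*The remaining $y$.* Since $u\ge(1-\kappa)y^2$ and $\alpha<2$, we have $D\ge1$ for $y\ge L$, where $L$ depends only on $t$. For $\delta\le y\le L$, we also have $D\ge1$ when $P$ lies outside a fixed compact subset of $(0,\infty)$. On the remaining compact set, $D$ converges in $C^2$ to

$$D_\infty=(y/P)^\alpha+\alpha P+\frac{\alpha t}2y^2-(1+t)y^\alpha.$$

Apply the arithmetic-geometric mean inequality with the weights $1,\alpha,\alpha t/2$, whose sum is $1+t$. It shows that $D_\infty\ge0$, with a single zero at $(1,1)$, where the Hessian is positive definite. Since $D-G$ vanishes at $(1,1)$ together with its gradient, $D\ge G$ on a fixed neighborhood of that point for large $N$. Outside this neighborhood, $D>\max\{0,G\}$ for large $N$. □

## 10 Conclusions

We determined the sharp constant in the Erdős problem for every $d\ge3$, together with the degenerate configurations that attain it. In each of them about $\sqrt d$ anchors surround the given point and all the others coalesce. For fixed $t\ge2/3$ and large $d$, configurations of the same type are optimal for $t$-th powers of the distances.

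Three questions remain open. Theorem 2.2 gives no explicit bound on the dimension from which it applies. We have not found the sharp constant for $t<2/3$. Finally, it would be of interest to determine the constant when the Fermat-Weber function carries arbitrary positive weights.

## Appendix A: Notations

- $R_i,r_i$ - the distances to $\mathbf a_i$ and to the convex hull of the other anchors.
- $p_i$ - the coefficients of $\mathbf x$ as a convex combination of the anchors.
- $(m,n)$ - a pair with $mn=N$, with parameters $e,\kappa,\tau$ (Section 4).
- $\mu\le\nu$ - the numbers $m_*$ and $N/m_*$.
- $y=r^{3/2}$, $Y=\sqrt y$, $P=mp$ - the scalar variables when $t=1$.
- $S,u,b,q,z,F,D,G$ - the quantities used in the reduction (Section 4).
- $Q,\gamma,\varepsilon,\Omega,J,g,B,M,\lambda$ - the quantities used in the estimates (Section 5).

## Appendix B: Proof of Lemma 5.2

Let $E(F)=2F+1-3F^{2/3}$. This function is convex, and factoring it in the variable $F^{1/3}$ gives $E(F)=(F-1)^2/(F/2+\varphi(F))$. Since $q=(F+z)-(F-Q)$,

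$$3F^{2/3}+\frac{2q^2}{F+z}=2z+4Q+1-W,\qquad W=E(F)-\frac{2(F-Q)^2}{F+z}.$$

We must show that $W\le\chi(1-Q)^2$.

(i) By the Cauchy-Schwarz inequality,

$$\frac{(F-1)^2}{F/2+\varphi(F)}\le\frac{(F-Q)^2}{(F+z)/2}+\frac{(Q-1)^2}{\varphi(F)-z/2}.$$

The second value of $\chi$ follows from $\varphi\ge1$.

(ii) If $F\ge1$, then $\varphi(F)\ge5/2$ and (i) applies. If $F\le1\le Q$, then $\varphi(F)\ge1+3F/2$, and hence

$$W\le\frac{(1-F)^2}{2F+1}-\frac{2(1-F)^2}{F+z}\le0.$$

(iii) Since $z\le0$, the arithmetic-geometric mean inequality gives

$$W\le4Q+1-3F^{2/3}-\frac{2Q^2}F\le4Q+1-5Q^{4/5}.$$

By Taylor's formula, the last expression equals $(1-Q)^2$ times $\frac45\int_0^1(1-s)(1+s(Q-1))^{-6/5}ds$. This factor decreases in $Q$, and it is below $0.6$ at $Q=0.3$.

(iv) Since $W$ increases in $z$ for fixed $F$ and $Q$, we may take $z=0.58$. If $F\ge0.216$, then $\varphi(F)-z/2>4/3$ and (i) applies.

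If $F\le0.216$, the expression $2(Q-F)^2/(F+0.58)+\frac34(1-Q)^2$ increases for $Q\ge0.49$, so we may take $Q=0.49$. For any real $w$, it is then at least

$$4w(0.49-F)-2w^2(F+0.58)+0.195.$$

The choices $w=0.85$ and $w=0.45$ give the lower bounds $1.02-4.85F$ and $0.84-2.21F$. Now $E(0)=1$, $E(0.064)=0.648$ and $E(0.216)=0.352$. By convexity, $E$ lies below the first bound on $[0,0.064]$ and below the second on $[0.064,0.216]$. □

## References

1. Erdős, P.: Problem 3740. Amer. Math. Monthly **42**, 396 (1935)

2. Mordell, L.J., Barrow, D.F.: Solution to Problem 3740. Amer. Math. Monthly **44**, 252–254 (1937)

3. Beck, A., Sabach, S.: Weiszfeld's method: old and new results. J. Optim. Theory Appl. **164**, 1–40 (2015)

4. Erdős, P.: Open problems. Journal of Mathematics and Physics for High School Students **43**(10), 444 (1993)

5. Kazarinoff, N.D.: D. K. Kazarinoff's inequality for tetrahedra. Michigan Math. J. **4**, 99–104 (1957)

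6. Florian, A.: Zu einem Satz von P. Erdős. Elem. Math. **13**, 55–58 (1958)

7. Pambuccian, V.: The Erdős-Mordell inequality is equivalent to non-positive curvature. J. Geom. **88**, 134–139 (2008)

8. Kuhn, H.W.: On a pair of dual nonlinear programs. In: Nonlinear Programming (NATO Summer School, Menton, 1964), pp. 37–54. North-Holland, Amsterdam (1967)

9. Alsina, C., Nelsen, R.B.: A visual proof of the Erdős-Mordell inequality. Forum Geom. **7**, 99–102 (2007)

10. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)

11. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
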